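# Hybrid Coding at a Fixed Block Length for Gaussian Broadcast Channels with a Very Strong Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian sources, independent or correlated, are sent over a degraded Gaussian broadcast channel with a code of fixed length $n$. We study the limit in which the weak receiver has a fixed signal to noise ratio (SNR), its distortion approaches the minimum, and the noise at the strong receiver vanishes faster than this excess distortion. In this limit we bound the factor by which the strong receiver's best distortion exceeds the infinite-length optimum. For $n=1$ the factor is exactly $2\pi/3$, or 3.21 dB. For every $n$ it lies between $2\pi(1+1/n)^{n+1}$ times the entropy-coded quantization constant and the same multiple of the lattice quantization constant. Both bounds are $1+(\ln n)/n+O(1/n)$. The lower bound holds for all codes, and the upper bound comes from a hybrid scheme that interleaves many lattices. For independent sources, the modulo-lattice scheme of Soundararajan and Vishwanath has unbounded loss in the same limit, and it remains strictly suboptimal with any compander.

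## I. Introduction

Soundararajan and Vishwanath [1] broadcast two Gaussian sources by sending the weak receiver's source uncoded and adding a modulo-lattice signal for the strong receiver (see also [2]). For independent sources they showed that this hybrid scheme is optimal and that uncoded transmission is not. For correlated sources, Tian, Diggavi and Shamai [3] found the whole distortion region, using the outer bounds of [4]. These hybrid schemes reach the optimum as their dimension tends to infinity.

Much less is known when the dimension is fixed. The outer bound of [1] cannot detect it: that bound reveals the weak receiver's source to the strong receiver, and with this help a scalar linear code is optimal. Low-delay mappings have been designed for the broadcast channel [5] and for the related channel with interference known at the encoder [6], but we know of no converse that matches them. The finite-length converses in [7], [8] concern a single link. The closest earlier result is due to Erez, Shamai and Zamir [9]. They showed that for digital messages, causal knowledge of strong interference costs a factor $2\pi e/12$ at high SNR.

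In this work we ask how well any code of length $n$ can do. We answer this in the regime where superposition costs the weak receiver almost nothing, while the superposed signal is still far above the noise of the strong receiver. For $n=1$ the loss relative to infinite length is exactly $2\pi/3$. For general $n$ our bounds differ only by the ratio of two classical quantization constants. The architecture of [1], with an almost uncoded weak source and a linear weak receiver, attains our upper bound. Its single lattice, however, must be replaced by a family of lattices whose scale depends on the source value.

Two ideas are borrowed. The link between known interference and entropy-coded quantization is from [9]. Localizing to small cubes and applying Hölder's inequality is standard in high-resolution quantization [10].

Section II gives the model. Section III proves the outer bound, Section IV treats the single-lattice scheme and the new scheme, and Section V concludes.

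## II. System Model

All signals are vectors in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and logarithms are natural. We scale the source variances and the power limit to one. The sources are $S_2\sim\mathcal N(0,I)$ and
$$S_1=\rho S_2+V,\qquad V\sim\mathcal N(0,vI),\qquad v=1-\rho^2,$$
where $0\le\rho<1$ and $V$ is independent of $S_2$. The encoder sends $X=f(S_1,S_2)$ with $\mathbb E|X|^2\le n$. Receiver $k$ observes $Y_k=X+Z_k$, where $Z_k\sim\mathcal N(0,N_kI)$ is independent of the sources and $N_1<N_2$. It forms an estimate $\hat S_k$ with distortion $D_k=\frac1n\mathbb E|S_k-\hat S_k|^2$.

All three terminals may share a random dither that is independent of the sources and noises. Power and distortions are then averaged over the dither. A code without dither is called deterministic.

For $0<\alpha<1$, let $D_1^{(n)}$ be the infimum of $D_1$ over codes of length $n$ that satisfy
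$$D_2\le\frac{\alpha+N_2}{1+N_2}.\tag{1}$$
The outer bound of [1, Thm. 1] states that $D_1^{(n)}\ge\Delta$, where
$$\Delta=\frac{vN_1}{\alpha+N_1}.$$
We study the *loss* $D_1^{(n)}/\Delta$ along arbitrary sequences with
$$n,\ \rho,\ N_2\ \text{fixed},\qquad\alpha\to0,\qquad N_1/\alpha\to0.\tag{2}$$
Along such a sequence $\Delta\sim vN_1/\alpha$. By [3, Thm. 1], $\Delta$ is eventually the exact infinite-length optimum, although our proofs do not use this fact.

Three quantization constants appear.

- For a lattice $\Lambda$ of unit covolume with Voronoi cell $\mathcal V$, let $G(\Lambda)=\frac1n\int_{\mathcal V}|x|^2dx$.
- For $T$ uniform on the unit cube, the entropy-coded constant [10], [11] is
$$G_n^{\rm e}=\inf_q\ \tfrac1n\mathbb E|T-q(T)|^2\,e^{2H(q(T))/n},\tag{3}$$
where $q$ ranges over measurable maps with countably many values and finite entropy.
- The constant of the ball is $G_n^{\rm b}=\Gamma(1+n/2)^{2/n}/((n+2)\pi)$.

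A cell of volume $m$ has second moment at least $nG_n^{\rm b}m^{1+2/n}$. Jensen's inequality therefore gives $G_n^{\rm e}\ge G_n^{\rm b}$. Note that $G_1^{\rm b}=G(\mathbb Z)=1/12$.

Finally, put
$$\kappa_n=2\pi(1+1/n)^{n+1},\qquad\kappa_n'=2\pi(1+2/n)^{n/2+1}.$$
Since $(1+1/x)^{x+1}$ is strictly decreasing, $\kappa_n<\kappa_n'$. Write $p_V$ for the density of $V$ and $\|p\|_r=(\int p^r)^{1/r}$. Gaussian integration gives
$$\|p_V\|_{n/(n+1)}=\sqrt{v\kappa_n},\qquad\|p_V\|_{n/(n+2)}=v\kappa_n'.\tag{4}$$

## III. Outer Bound on the Distortion Region

**Theorem 1.** In the limit (2),
$$\liminf\ D_1^{(n)}/\Delta\ \ge\ \kappa_nG_n^{\rm e}.$$

The proof first shows that a nearly optimal Receiver 2 forces $X$ to be an accurate description of $S_2$. It then measures how much of the output space this description takes from Receiver 1.

Put $\lambda=N_2/(1+N_2)^2$ and $J=N_2/(1+N_2)+\lambda$. For a code of any finite power $\bar P=\frac1n\mathbb E|X|^2$, define the excess
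$$\mathcal E=(1+N_2)(D_2+\lambda\bar P-J).$$
Shannon's converse gives $D_2\ge N_2/(N_2+\bar P)$. The function $N_2/(N_2+\bar P)+\lambda\bar P$ has its unique minimum $J$ at $\bar P=1$. Hence $\mathcal E\ge0$ for every code. If $\bar P\le1$ and (1) holds, then $\mathcal E\le\alpha$.

**Lemma 1.** Fix $n$, $\rho$ and $N_2$, and take a sequence of deterministic codes with $\mathcal E\to0$. After passing to a subsequence and multiplying $X$ by a fixed orthogonal matrix, the following hold.

(a) $\mathbb E|X|^2$ is bounded and $X-S_2\to0$ in probability.

(b) For every $R>0$ there are 2-Lipschitz maps $\psi$, depending on the code, with
$$\mathbb E\big[|S_2-\psi(X)|^2;\ |S_2|\le R\big]\le(1+o(1))\,n\mathcal E.$$

*Proof.* Write $S,Z,N$ for $S_2,Z_2,N_2$, and index the codes by $j$. We may take the decoder to be the conditional mean
$$g_j(y)=\frac{\mathbb E[S\varphi(y-X_j)]}{\mathbb E[\varphi(y-X_j)]},$$
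where $\varphi$ is the density of $Z$. This only lowers $\mathcal E$.

Since $\lambda\bar P\le J+o(1)$, the powers are bounded. Along a subsequence, $(S,X_j)$ therefore converges in law to a pair $(S,X_\infty)$. Then $g_j$ converges pointwise to the conditional mean $g$ of the limit pair. Jensen's inequality gives
$$\mathbb E\varphi(y-X_j)\ge e^{-C(1+|y|^2)},\qquad e^{|g_j(y)|^2/4}\le\frac{\mathbb E[e^{|S|^2/4}]\,\sup\varphi}{\mathbb E\varphi(y-X_j)}.$$
Hence $|g_j(y)|\le C'(1+|y|)$, uniformly in $j$. Define
$$m_j(x)=\mathbb Eg_j(x+Z),\qquad u_j(x)=\mathbb E|g_j(x+Z)|^2+\lambda|x|^2,$$
$$c_j(s,x)=|s|^2-2\langle s,m_j(x)\rangle+u_j(x)\ \ge\ \lambda|x|^2.$$
By dominated convergence, these functions and all their derivatives converge locally uniformly to the corresponding functions $m,u,c$ built from $g$. Also,
$$\mathbb Ec_j(S,X_j)=nJ+\frac{n\mathcal E_j}{1+N}.\tag{5}$$

*The limit is uncoded.* As $c_j\ge0$, (5) gives $\mathbb Ec(S,X_\infty)\le nJ$. So the limit pair has power 1 and distortion $N/(1+N)$. Equality in Shannon's converse forces $Y=X_\infty+Z$ to be $\mathcal N(0,(1+N)I)$, and hence $X_\infty\sim\mathcal N(0,I)$. Now $\mathbb Eg(Y)=0$ and $\mathbb E|g(Y)|^2=n/(1+N)$, so
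$$\frac n{1+N}=\mathbb E\langle S,m(X_\infty)\rangle\le\sqrt{n\,\mathbb E|m(X_\infty)|^2}\le\sqrt{\frac{n\,\mathbb E|g(Y)|^2}{1+N}}=\frac n{1+N}.$$
The second inequality holds because conditioning on $X_\infty$ multiplies the squared norm of the $k$th Hermite component of $g$ by $(1+N)^{-k}$. Equality there makes $g$ linear. Equality in the first inequality then gives $S=OX_\infty$ for a matrix $O$, which must be orthogonal.

Replace $X_j$ by $OX_j$ and rotate the decoders accordingly. This proves (a). Moreover $m(x)=x/(1+N)$, and
$$c(s,x)=\frac{|s-x|^2}{1+N}+\text{a function of }s.\tag{6}$$

*Construction of $\psi$.* Choose $R'\ge R$ so that $\lambda R'^2\ge c_j(s,s)+4R^2$ for all $|s|\le R$ and all $j$. For large $j$ and $|x|\le R'$, set
$$\psi_j^0(x)=\tfrac12\big(Dm_j(x)^{\mathsf T}\big)^{-1}\nabla u_j(x),$$
so that
$$\nabla_xc_j(s,x)=2Dm_j(x)^{\mathsf T}\big(\psi_j^0(x)-s\big).$$
The maps $\psi_j^0$ converge to the identity in $C^1$ on this ball. Let $\Pi_R$ be the projection onto the ball of radius $R$. Then $\psi_j=\Pi_R\circ\psi_j^0\circ\Pi_{R'}$ is 2-Lipschitz for large $j$.

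We now improve the encoder on the event $|S|\le R$, keeping the decoder fixed.

- If $|X_j|>R'$, send $S$ instead. This lowers $c_j$ by at least $4R^2\ge|S-\psi_j(X_j)|^2$.
- If $|X_j|\le R'$, send $X_j-\nabla_xc_j/L_j$. Here $L_j\to2/(1+N)$ bounds the Hessian of $c_j$ in $x$ on $\{|s|\le R,\ |x|\le R'+1\}$. By (6), the new point is within $o(1)$ of $S$, so the step stays in this set. The decrease is at least
$$\frac{|\nabla_xc_j|^2}{2L_j}\ge(1-o(1))\frac{|S-\psi_j(X_j)|^2}{1+N},$$
with $o(1)$ uniform.

The improved code still has nonnegative excess. By (5), the expected decrease is therefore at most $n\mathcal E_j/(1+N)$, which proves (b). ∎

The next lemma says that different parts of the source space need different parts of the output space.

**Lemma 2.** Let $C$ range over finitely many disjoint cubes. Consider a sequence of channels from $S_1$ to an output $Y$ of finite differential entropy, with estimates $\hat S_1(Y)$. Let $\omega_C,\Omega>0$, and suppose that:

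- for $S_1$ uniform on $C$, we have $\hat S_1-S_1\to0$ in probability and $\liminf h(Y)\ge\log\omega_C$;
- for each fixed mixture of these uniform laws, $\limsup h(Y)\le\log\Omega$.

Then $\sum_C\omega_C\le\Omega$.

*Proof.* Draw a cube $\mathsf C$ with probabilities proportional to $\omega_C$. The cube containing $\hat S_1$ equals $\mathsf C$ with probability tending to one, so $I(\mathsf C;Y)\to H(\mathsf C)$ by Fano's inequality. Hence
$$h(Y)=I(\mathsf C;Y)+h(Y|\mathsf C)\ge\log\sum_C\omega_C-o(1).\qquad∎$$

**Lemma 3.** Let $a,b\to0$ and $N_1=a^2b^2$. If a sequence of deterministic codes satisfies (a) and (b) of Lemma 1 for some numbers $\mathcal E\ge0$, then
$$\liminf\Big(\frac{\mathcal E}{a^2}+\frac{D_1}{b^2}\Big)\ge2\sqrt{v\kappa_nG_n^{\rm e}}.$$

*Proof.* Write $G=G_n^{\rm e}$. Assume the lower limit is finite, and pass to a subsequence attaining it. Partition a large cube into cubes of side $\delta$. We use the letter $B$ for these cubes in the space of $S_2$, and $C$ in the space of $S_1$. Take $\psi$ from (b), with $R$ large enough to cover every $B$.

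Let $p_{BC}>0$ be the infimum of the joint density of $(S_2,S_1)$ on $B\times C$. Let $\mathbb E_{BC}$ denote expectation when the same code is applied to a pair uniform on $B\times C$. The quantities
$$\frac{\mathbb E_{BC}|S_2-\psi(X)|^2}{na^2}\qquad\text{and}\qquad\frac{\mathbb E_{BC}|S_1-\hat S_1|^2}{nb^2}$$
are bounded. Along a further subsequence they converge, say to $x^0_{BC}$ and $y^0_{BC}$, and
$$\lim\Big(\frac{\mathcal E}{a^2}+\frac{D_1}{b^2}\Big)\ge\sum_{B,C}\delta^{2n}p_{BC}\,(x^0_{BC}+y^0_{BC}).\tag{7}$$
Fix any numbers $x_{BC}>x^0_{BC}$ and $y_{BC}>y^0_{BC}$.

*Step 1: the output entropy of one box.* Work under the uniform law on $B\times C$. We have
$$h(Y_1)-\tfrac n2\log(2\pi ea^2b^2)=I(S_1;Y_1)+I(X;Y_1|S_1).\tag{8}$$
The Shannon lower bound gives, eventually,
$$I(S_1;Y_1)\ge n\log\delta-\tfrac n2\log(2\pi eb^2y_{BC}).\tag{9}$$

For the last term of (8), put $\eta=a\sqrt b$, so that $\sqrt{N_1}\ll\eta\ll a$. Let $W$ be uniform on $[0,\eta)^n$ and independent of everything else. Define, coordinatewise,
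$$K=\lfloor(X+W)/\eta\rfloor,\qquad K'=\lfloor(Y_1+W)/\eta\rfloor.$$
Each coordinate of $K-K'$ is an integer with mean absolute value at most $\sqrt{N_1}/\eta\to0$. Hence $H(K-K')\to0$, and
$$I(X;Y_1|S_1)\ge I(K;Y_1|S_1,W)\ge H(K|S_1,W)-o(1).$$

Fix $S_1=s$ and $W=w$. The encoder is deterministic, so $S_2\mapsto\psi(\eta K-w)$ is a quantizer for the uniform law on $B$. Let $d(s,w)$ be its distortion per dimension. Scaling (3) to $B$ gives
$$H(K|S_1=s,W=w)\ge n\log\delta-\tfrac n2\log\frac{d(s,w)}G.$$
The quantizer output is within $2\sqrt n\,\eta=o(a)$ of $\psi(X)$. So the average of $d(s,w)$ is eventually at most $a^2x_{BC}$. Jensen's inequality, (8) and (9) now give
$$\liminf h(Y_1)\ge\log\Big[\delta^{2n}\Big(\frac G{x_{BC}\,y_{BC}}\Big)^{n/2}\Big].\tag{10}$$

*Step 2: the available output space.* Fix $B$, and take any mixture over $C$ of the uniform laws on $B\times C$. Its density is at most a constant times the true source density. By (a), $\mathbb E\,{\rm dist}(Y_1,B)\to0$ under this mixture. For every $\theta>0$, Gibbs' inequality gives
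$$h(Y_1)\le\log\int e^{-\theta\,{\rm dist}(y,B)}dy+\theta\,\mathbb E\,{\rm dist}(Y_1,B).$$
Taking the limit along the codes and then letting $\theta\to\infty$, we get $\limsup h(Y_1)\le n\log\delta$. Put $z_{BC}=\sqrt{x_{BC}y_{BC}}$. Lemma 2 and (10) yield
$$\sum_C\delta^nz_{BC}^{-n}\le G^{-n/2}.\tag{11}$$

*Step 3: optimization.* Let $r=n/(n+1)$. Apply Hölder's inequality to $p^r=(pz)^r(z^{-n})^{1-r}$ and use (11). This gives
$$\sum_C\delta^np_{BC}z_{BC}\ge\sqrt G\,\Big(\sum_C\delta^np_{BC}^r\Big)^{1/r}.$$
Use $x+y\ge2z$, and let $x_{BC},y_{BC}$ decrease to $x^0_{BC},y^0_{BC}$. The right side of (7) is then at least
$$2\sqrt G\sum_B\delta^n\Big(\sum_C\delta^np_{BC}^r\Big)^{1/r}.$$
The joint density is $p_{S_2}(t)\,p_V(s-\rho t)$. Let $\delta\to0$, and then let the large cube grow to $\mathbb R^n$. The last expression tends to $2\sqrt G\,\|p_V\|_r$, and (4) completes the proof. ∎

*Proof of Theorem 1.* Suppose that along a sequence (2) there are codes satisfying (1) and $D_1\le\ell vN_1/\alpha$, for a constant $\ell>0$. Set $a^2=\alpha/\sqrt{\ell v}$ and $b^2=N_1/a^2$. Then $a,b\to0$, and
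$$\frac{\mathcal E}{a^2}+\frac{D_1}{b^2}\le2\sqrt{\ell v}.\tag{12}$$
The left side is an average over the dither, so some value of the dither gives a deterministic code satisfying (12). This code may exceed the power limit, which the lemmas allow. Both terms in (12) are nonnegative, so $\mathcal E\to0$. Lemmas 1 and 3 now give $\ell\ge\kappa_nG_n^{\rm e}$. ∎

## IV. Achievable Distortion Region

Fix a lattice $\Lambda\subset\mathbb R^n$ of unit covolume, and write $G=G(\Lambda)$. We first show that the scheme of [1] cannot reach $\kappa_nG$, and then give a scheme that does.

### A. One Lattice for Independent Sources

Let $\rho=0$, $\Lambda_\alpha=\sqrt{\alpha/G}\,\Lambda$ and $\beta=\alpha/(\alpha+N_1)$. Let $U$ be uniform on the Voronoi cell of $\Lambda_\alpha$. For a measurable *compander* $F:\mathbb R^n\to\mathbb R^n$, the single-lattice scheme sends
$$X=\sqrt{1-\alpha}\,S_2+X_1,\qquad X_1=\big[F(S_1)-\beta\sqrt{1-\alpha}\,S_2+U\big]\bmod\Lambda_\alpha.$$
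Receiver 2 is linear and meets (1) with equality. Receiver 1 applies any function to
$$\tilde Y=[\beta Y_1-U]\bmod\Lambda_\alpha.$$
Up to scaling, the scheme of [1, Thm. 2] is the case where $F$ is a multiple of the identity. We let $F$ depend on $\alpha$ and $N_1$.

**Theorem 2.** For $\rho=0$, in the limit (2), every sequence of single-lattice schemes built on $\Lambda$ satisfies
$$\liminf D_1/\Delta\ge\kappa_n'G(\Lambda).$$
If each $F$ is a multiple of the identity, then $D_1/\Delta\to\infty$.

*Proof.* The dither makes $X_1$ independent of the sources, and
$$\tilde Y=\big[F(S_1)+\beta Z_1-(1-\beta)X_1\big]\bmod\Lambda_\alpha.\tag{13}$$
Put $b^2=N_1/\alpha$ and $Y=\tilde Y/\sqrt\alpha$. The output $Y$ lies in a set of volume $G^{-n/2}$, so $h(Y)\le\log G^{-n/2}$.

Reducing $\beta Z_1$ modulo $\Lambda_\alpha$ lowers its entropy by at most the entropy of the nearest lattice point, which tends to zero. Since $\beta\to1$, conditioning on $X_1$ in (13) gives
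$$h(Y|S_1)\ge\tfrac n2\log(2\pi eb^2)-o(1).$$

Assume $D_1/b^2$ has a finite lower limit. Choose subsequences and cubes $C$ as in Lemma 3, and let $p_C$ be the infimum of the density of $S_1$ on $C$. Let $y_C$ exceed the limit of $\mathbb E_C|S_1-\hat S_1|^2/(nb^2)$. For $S_1$ uniform on $C$, the bound (9) gives $\liminf h(Y)\ge\log(\delta^ny_C^{-n/2})$. Lemma 2 therefore yields
$$\sum_C\delta^ny_C^{-n/2}\le G^{-n/2}.$$
Hölder's inequality with $r=n/(n+2)$ gives
$$\sum_C\delta^np_Cy_C\ge G\Big(\sum_C\delta^np_C^r\Big)^{1/r}.$$
Passing to the limit as in Lemma 3 and using (4) proves the first claim.

Now let $F(s)=t\sqrt\alpha\,s$. It suffices to treat two kinds of subsequence.

If $t\to0$, we use that $\tilde Y$ is a degraded version of $F(S_1)+\beta Z_1$. Hence $D_1\ge\beta^2b^2/(t^2+\beta^2b^2)$, and $D_1/b^2\to\infty$.

If $|t|$ is bounded away from zero, the lattice $\Lambda/(t\sqrt G)$ contains a vector $w$ with $1\le|w|\le C_0$, for a constant $C_0$. The source values $s$ and $s+w$ produce the same law of $\tilde Y$. Therefore
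$$nD_1\ge\frac{|w|^2}4\int\min\{p_V(s),p_V(s+w)\}\,ds.$$
The right side is bounded away from zero, while $\Delta\to0$. ∎

### B. Interleaved Lattices for Independent or Correlated Sources

A compander saves output space on unlikely source values by reproducing them less accurately. The scheme below also gives these values a coarser lattice, so that the two receivers share the cost.

**Theorem 3.** For every $0\le\rho<1$ and every $\Lambda$, in the limit (2),
$$\limsup\ D_1^{(n)}/\Delta\ \le\ \kappa_nG(\Lambda).$$
The bound is approached by deterministic codes in which Receiver 2 multiplies its observation by a constant.

*Proof.* Fix a small $\epsilon>0$ and put $r=n/(n+1)$. The code has a scale $a\to0$, which will be proportional to $\sqrt\alpha$. Its other design parameters depend only on $\epsilon$, $\Lambda$ and $\rho$. Put $b=\sqrt{N_1}/a$, so that $b\to0$. Below, "copy" means image under a scaling and a translation.

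*Classes.* Partition $[-R,R)^n$ into cubes $C_1,\dots,C_M$ of side $\delta$. The source pair has class $m\ge1$ if $V\in C_m$, and class 0 otherwise. Let $\pi_m$ be the probability of class $m$. Define $\theta_0=\epsilon^{1/n}$, $\ell_0=1$, and for $m\ge1$
$$\theta_m^n=(1-\epsilon)\frac{\pi_m^r}{\sum_{k\ge1}\pi_k^r},\qquad\ell_m=\sqrt{\delta/\theta_m}.$$
Then $\sum_{m\ge0}\theta_m^n=1$, and
$$A:=\sum_{m\ge1}\pi_m\ell_m^2=(1-\epsilon)^{-1/n}\,\delta\Big(\sum_{m\ge1}\pi_m^r\Big)^{1/r}.\tag{14}$$

*Payload.* Let $\delta'=(1+\epsilon)\delta$. In a class $m\ge1$, the payload is $\xi=S_1\bmod\delta'$, taken coordinatewise in $[0,\delta')^n$. In class 0 it is $\xi=\chi(S_1)\in(-1,1)^n$, where $\chi(s)_i=s_i/(1+|s_i|)$.

Cut the payload cube into finitely many congruent subcubes. Place copies of them, scaled by a common ratio $\gamma_m$, in the interior of $\mathcal V$, with disjoint closures. Call the resulting map $\phi_m$.

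For $m\ge1$ we take $\gamma_m=1/((1+\epsilon)^2\delta)$. The copies then have total volume $(1+\epsilon)^{-n}<1$, so they fit if the cut is fine enough. For $m=0$ we take any feasible $\gamma_0>0$ that depends only on $\Lambda$.

*Lattice step.* In class $m$, let $X'$ be the point of $a\ell_m(\Lambda+\phi_m(\xi))$ nearest to $S_2$.

*Interleaving.* Divide $\mathbb R^n$ into cubic tiles of side $a\epsilon$, and divide each tile into $L^n$ congruent cubic slots. Put $k_m=\lfloor L\theta_m\rfloor$, with $L$ so large that $k_m/L\ge\theta_m/(1+\epsilon)$ for all $m$. Give class $m$ its own $k_m^n$ slots in every tile. This is possible because $\sum_mk_m^n\le L^n$.

In class $m$, cut each tile into $k_m^n$ congruent subcubes and match them with the slots of that class in the same tile. Map each subcube onto the concentric copy of its slot shrunk by the factor $1/(1+\epsilon)$. Let $\tilde X$ be the image of $X'$. Then
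$$|\tilde X-X'|\le\sqrt n\,a\epsilon.$$
The encoder sends $X=\tilde X/\sqrt{\bar P}$, where $\bar P=\frac1n\mathbb E|\tilde X|^2=1+O(a)$.

The three scalings from $\xi$ to $\tilde X$ have combined ratio $at_m$, where $t_m=\gamma_m\ell_mk_m/((1+\epsilon)L)$. Thus
$$t_m\ge\frac1{(1+\epsilon)^4\ell_m}\quad(m\ge1),\qquad t_0\ge\frac{\gamma_0\theta_0}{(1+\epsilon)^2}.\tag{15}$$

*Receiver 2.* Given $S_1$, the vector $S_2$ has a density that does not depend on $a$. As $a\to0$, its residue modulo $a\ell_m\Lambda$ becomes uniformly distributed within class $m$, by the Riemann–Lebesgue lemma. Hence
$$\frac{\mathbb E|X'-S_2|^2}{na^2}\to G(A+\pi_0).$$
With $\alpha'=\frac1n\mathbb E|\tilde X-S_2|^2$, the triangle inequality gives
$$\limsup\ \alpha'/a^2\le\Big(\sqrt{G(A+\pi_0)}+\epsilon\Big)^2.\tag{16}$$

Let $c=\frac1n\mathbb E\langle X,S_2\rangle$. Then $1-c^2$ is the least distortion in estimating $S_2$ by a multiple of $X$, so $1-c^2\le\alpha'$. The estimate $cY_2/(1+N_2)$ therefore has
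$$D_2=1-\frac{c^2}{1+N_2}\le\frac{\alpha'+N_2}{1+N_2}.\tag{17}$$

*Receiver 1.* It forms $\sqrt{\bar P}\,Y_1=\tilde X+Z'$, where $Z'/a\sim\mathcal N(0,\bar Pb^2I)$, and proceeds as follows.

1. It reads the class $m$ from the slot containing $\tilde X+Z'$, and applies the inverse of that slot's affine map.
2. It divides by $a\ell_m$, finds the nearest placed cube modulo $\Lambda$, and applies the inverse of that cube's affine map. Call the result $\hat\xi$.
3. If $m\ge1$, it takes the point of $\hat\xi+\delta'\mathbb Z^n$ nearest to $\rho(\tilde X+Z')+\text{centre}(C_m)$. If $m=0$, it takes $\chi^{-1}(\hat\xi)$.
4. It projects the result onto the ball of radius $1/b$. If any step is undefined, it outputs zero.

Consider the event
$$\mathcal G=\{|S_1|\le b^{-1/4},\ |Z'|\le ab^{3/4}\}.$$
Its complement has probability $O(b^k)$ for every $k$, and the error is always at most $|S_1|+1/b$. So the complement contributes $o(b^2)$ to $D_1$.

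The margins in steps 1 and 2 are fixed positive multiples of $a$. On $\mathcal G$, for small $b$, both steps are therefore correct, and $\hat\xi=\xi+Z'/(at_m)$. The projection in step 4 cannot increase the error on $\mathcal G$.

If $m\ge1$, each coordinate of $S_1+Z'/(at_m)$ is within $\delta/2+o(1)<\delta'/2$ of the reference point in step 3. That step therefore returns exactly $S_1+Z'/(at_m)$.

If $m=0$, the perturbation of $\xi_i$ is less than half of $1-|\xi_i|=1/(1+|S_{1,i}|)$. Since $\chi^{-1}$ has derivative $(1-|\xi_i|)^{-2}$ in coordinate $i$, the error is at most $4(1+|S_1|)^2|Z'|/(at_0)$.

Using (15), we obtain
$$\limsup\ \frac{D_1}{b^2}\le(1+\epsilon)^8A+\frac{16}{t_0^2}\,\mathbb E\big[(1+|S_1|)^4;\ \text{class }0\big].\tag{18}$$

*Choice of parameters.* The lower bound on $t_0$ in (15) does not involve $R$ or $\delta$. Choose $R$ so that $\pi_0$ and the last term of (18) are both at most $\epsilon$. As $\delta\to0$,
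$$\delta\Big(\sum_{m\ge1}\pi_m^r\Big)^{1/r}\to\Big(\int_{[-R,R)^n}p_V^r\Big)^{1/r}\le\sqrt{v\kappa_n}.$$
By (14), we can choose $\delta$ so that $A\le\sqrt{v\kappa_n}+O(\epsilon)$. Then (16) and (18) give a constant $C_1$, independent of $\epsilon$, such that eventually
$$\alpha'\le\big(G\sqrt{v\kappa_n}+C_1\epsilon\big)a^2,\qquad D_1\le\big(\sqrt{v\kappa_n}+C_1\epsilon\big)\frac{N_1}{a^2}.$$
Take $a^2=\alpha/(G\sqrt{v\kappa_n}+C_1\epsilon)$. Then (17) implies (1), and $D_1\le(v\kappa_nG+O(\epsilon))N_1/\alpha$. Letting $\epsilon\to0$ proves the theorem. ∎

Since $\kappa_n<\kappa_n'$, Theorems 2 and 3 show that the single-lattice scheme is strictly suboptimal in the limit (2), in every dimension and with any compander. Theorems 1 and 3 together give the following.

**Corollary 1.** In the limit (2), for every $0\le\rho<1$ and $N_2>0$,
$$\lim\ D_1^{(1)}/\Delta=2\pi/3.$$
For large $n$, the lower and upper limits of $D_1^{(n)}/\Delta$ under (2) are both $1+(\ln n)/n+O(1/n)$.

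*Proof.* For $n=1$, both bounds equal $8\pi/12$. For large $n$, Stirling's formula gives $\kappa_nG_n^{\rm b}=1+(\ln n)/n+O(1/n)$. Ordentlich [12] showed that there are lattices with $G(\Lambda)\le(1+O(1/n))G_n^{\rm b}$, which gives the matching upper bound. ∎

The table gives the losses in dB, rounded to two decimals. It uses $G_n^{\rm e}\ge G_n^{\rm b}$ and the values of $G(\Lambda)$ in [13].

| $n$ | $\Lambda$ | Lower bound, all codes | Interleaved lattices | Lower bound, one lattice ($\rho=0$) |
|---|---|---|---|---|
| 1 | $\mathbb Z$ | 3.21 | 3.21 | 4.35 |
| 2 | $A_2$ | 2.27 | 2.31 | 3.04 |
| 8 | $E_8$ | 1.06 | 1.14 | 1.38 |

The same proofs settle the corresponding limit of the zero-delay problem studied in [6].

**Corollary 2.** Let one $\mathcal N(0,1)$ sample $S_1$ be sent over the channel $Y=X_0+S_2+Z_1$. The interference $S_2\sim\mathcal N(0,1)$ is independent of $S_1$ and known to the encoder, and $\mathbb EX_0^2\le\alpha$. As $\alpha\to0$ and $N_1/\alpha\to0$, the least distortion is $(2\pi/3+o(1))N_1/\alpha$.

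*Proof.* For the converse, repeat the proof of Theorem 1 with $X=X_0+S_2$ and $\mathcal E=\mathbb EX_0^2$. Properties (a) and (b) hold directly, with $\psi$ the identity. For achievability, send $X_0=\tilde X-S_2$ in the scheme of Theorem 3, with no power normalization. ∎

## V. Conclusions

We have bounded the cost of a fixed block length in the broadcast problem of [1], in the regime (2). The cost is exactly $2\pi/3$ for scalar codes. It is also determined in any dimension where a lattice attains the entropy-coded constant (3). In general our two bounds differ by the ratio $\inf_\Lambda G(\Lambda)/G_n^{\rm e}$. A linear weak receiver suffices for the upper bound, but the single-lattice scheme does not. The exact loss when $\alpha$ or $N_1/\alpha$ stays bounded away from zero is not addressed here.
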